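# Learning with One-Sided Hints in Large Output Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Daumé's model of learning with hints, in which data annotated for one task constrains the outputs of another. We show that his discrimination condition does not ensure learning, and we identify a dimension $k$ that determines the number of labels needed. For a class of DS dimension $d$ with $K$ outputs, and any fixed $r$, error $\epsilon$ is attainable from $O(k/\epsilon)$ labels and $\tilde O(d/\epsilon)\cdot(\log K)^{1/r}$ hints. No weak predictor or noise tolerance is assumed. The number of labels is optimal, and a matrix group construction shows that the power of $\log K$ cannot be replaced by $(\log K)^{o(1)}$.

## 1 Introduction

A corpus annotated for one task often rules out most answers to a related task. Labels for the second task should then be needed only to choose among the answers that remain.

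Consider named entity recognition (NER), assisted by a corpus in which names are bracketed but not typed. Here is one such sentence with three candidate analyses.

| Source | Analysis |
|---|---|
| **Hint** | [Ada Lovelace] visited [Turin] |
| **NER1** | [Per Ada] [Loc Lovelace] visited [Loc Turin] |
| **NER2** | [Per Ada Lovelace] visited [Org Turin] |
| **NER3** | [Per Ada Lovelace] visited [Loc Turin] |

The hint refutes NER1, but no amount of bracketing separates NER2 from NER3. How many NER labels does this leftover ambiguity cost, and how many hints are needed to reach that cost? Two things make the questions difficult. The number $K$ of outputs is exponential in the sentence length, and the two corpora need not share a single sentence.

Daumé (2008) introduced this model and proposed a guarantee whose number of hints grows linearly with $K$. Later tools leave a factor of $\log K$ (Section 2). We define the model and a new algorithm in Section 3. The algorithm attains the optimal order of labels with a number of hints that grows like an arbitrarily small power of $\log K$ (Section 3.2). Some positive power is necessary (Section 3.3).

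## 2 Background

Daumé's algorithm labels the hinted corpus with an initial predictor $h^0$ and retrains on the predictions that satisfy a constraint $\chi$. His Theorem 1 has four hypotheses:

- The target class is PAC-learnable under random label noise of rate below $1/K$.
- The true outputs always satisfy $\chi$.
- The predictor $h^0$ is *weakly useful* for the target $f_2$. That is, for some $\gamma>0$ and all $y\ne y'$, we have $\Pr[h^0=y]\ge\gamma$ and $\Pr[f_2=y\mid h^0=y']\ge\Pr[f_2=y]+\gamma$.
- The *discrimination*, which is the reciprocal of the probability that $h^0$ satisfies $\chi$, is at least $2(K-1)$.

The conclusion is that hints turn $h^0$ into an arbitrarily accurate predictor. By the last hypothesis, each retained example costs at least $2(K-1)$ hints on average. The argument is modeled on co-training (Blum and Mitchell, 1998).

Balcan and Blum (2010) give general bounds for learning with a notion of compatibility. Liu and Dietterich (2014) and Wang et al. (2020) learn from indirect annotation alone, assuming that it separates the true label from every wrong one. These analyses rest on uniform convergence or covering, and with $K$ outputs their bounds contain a factor of $\log K$. For fully labeled data that factor is now known to be unnecessary: Pabbaraju (2026), building on Hanneke et al. (2026), showed that $\Theta(d/\epsilon)$ labels are needed and suffice, where $d$ is the DS dimension.

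## 3 Model

A *problem* consists of a countable instance space $\mathcal X$, finite output spaces $\mathcal Y_1,\mathcal Y_2$, classes $\mathcal C_i\subseteq\mathcal Y_i^{\mathcal X}$, and a constraint $\chi:\mathcal Y_1\times\mathcal Y_2\to\{0,1\}$. Two outputs are *compatible* if $\chi$ equals 1 on them. We write $K=|\mathcal Y_2|$ and assume $K\ge3$.

The learner knows the problem. It does not know the distribution $\mathcal D$ or the targets $f_1\in\mathcal C_1$ and $f_2\in\mathcal C_2$. It receives $m$ *labels* $(x,f_2(x))$ and $n$ *hints* $(x,f_1(x))$, with all $m+n$ instances drawn independently from $\mathcal D$.

**Definition 1.** The constraint is *correct* for $(\mathcal D,f_1,f_2)$ if $f_1(x)$ and $f_2(x)$ are compatible almost surely. A problem is *learnable to error $\epsilon$ from $m$ labels and $n$ hints* if some learner, whenever $\chi$ is correct, returns a predictor of $f_2$ with expected 0/1 error at most $\epsilon$.

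The predictor need not belong to $\mathcal C_2$. The usual repetition and validation give confidence $1-\delta$, at the price of a factor $O(\log(1/\delta))$ and $O(\log(1/\delta)/\epsilon)$ further labels.

A *pseudo-cube of dimension $t$* is a nonempty set $B\subseteq\mathcal Y_2^t$ in which every vector has, for each coordinate, a neighbor in $B$ differing from it in exactly that coordinate. Projections of pseudo-cubes are pseudo-cubes. The *DS dimension* of $\mathcal C_2$ is the largest $t$ such that its restriction to some $t$ points contains a pseudo-cube of dimension $t$ (Daniely and Shalev-Shwartz, 2014). It is finite exactly when $\mathcal C_2$ is PAC-learnable (Brukhim et al., 2022). We count only the pseudo-cubes that survive the hints.

**Definition 2.** The *ambiguity dimension* of a problem is the largest $t$ such that, for some $f_1\in\mathcal C_1$ and some $x_1,\dots,x_t$, the set
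$$\{(h(x_1),\dots,h(x_t)):\ h\in\mathcal C_2,\ \chi(f_1(x_i),h(x_i))=1\text{ for all }i\le t\}$$
contains a pseudo-cube of dimension $t$.

The ambiguity dimension never exceeds the DS dimension, and it can be far smaller.

> **Running Example.** Let an NER system consist of a bracketer from a very rich class, followed by one of $T$ rules for assigning types. Let $\chi$ require the brackets to match the hint. On any set of sentences, at most $T$ labelings survive. A pseudo-cube of dimension $t$ has at least $2^t$ elements, so the ambiguity dimension is at most $\log_2T$, however rich the bracketers are.

### 3.1 One-sided Learning with Lists

Our algorithm keeps a list of candidate outputs for each instance. We describe it for a given prior on $(f_1,f_2)$. The minimax theorem will remove the prior.

1. Split the labels and hints into $r+1$ batches. Give every instance the list $\mathcal Y_2$.
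2. For each of the first $r$ batches, update the posterior using part of the batch, and delete improbable outputs from the lists.
3. Using hints from the last batch, draw a function $f_1'$ from the posterior of $f_1$.
4. Discard the labels of the last batch that are incompatible with $f_1'$.
5. Predict from the remaining labels of that batch, using the one-inclusion rule on the labelings compatible with $f_1'$ (Lemma 1).

Step 2 rests on a symmetry. After many hints, a few more carry little information about $f_2$. The same must then hold for the missing hints on the *labeled* sentences. With those hints and the hint on the test sentence we could predict accurately, so without them we can still produce a short list. Shorter lists leave less information for hints to carry, and the argument can be repeated.

### 3.2 Analysis

We first show that discrimination has to be replaced. All proofs appear in Appendix A.

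**Proposition 1.** *For every $K$ and $\Delta$ there are a problem, $\mathcal D$, $f_1$ and $h^0$ satisfying Daumé's hypotheses for every $f_2\in\mathcal C_2$, with discrimination at least $\Delta$, and with the following property. For all small $\epsilon$, a learner given $\mathcal D$, $f_1$ and $h^0$ needs more than $1/(4\epsilon)$ labels to reach error $\epsilon$ with probability above $3/4$.*

In this example $O(1/\epsilon)$ labels suffice with no hints at all. The example also works if weak usefulness is changed to require positive correlation between $h^0$ and $f_2$, which may have been the intent. The original argument treats the mistakes of $h^0$ as random noise. Co-training justifies this through independent views, which the hints model does not have.

Our main result assumes only learnability and correctness. Throughout, $C$ denotes an absolute constant whose value may change between statements.

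**Theorem 1.** *Suppose $\mathcal C_2$ has DS dimension $d\ge1$ and the problem has ambiguity dimension $k$. For every $\epsilon\in(0,1)$ and every integer $r\ge1$, the problem is learnable to error $\epsilon$ from*
$$m\le\frac{48\,r^2k}{\epsilon}\ \text{ labels}\qquad\text{and}\qquad n\le\frac{Cd}{\epsilon}\left(r^2(\ln K)^{1/r}+r^5\ln^2\frac{2rd}{\epsilon}\right)\ \text{ hints.}$$

For fixed $r$, hints therefore replace $d$ by $k$ in the label complexity, with no logarithmic loss and no dependence on $K$. Taking $r=\lceil\ln\ln K\rceil$ instead makes both sample sizes polynomial in $\ln\ln K$. The class $\mathcal C_1$ need not be learnable. The factor $d/\epsilon$ cannot be avoided in general, because when $\chi$ is equality, hints are ordinary labels.

> **Running Example.** For sentences with $|V|$ words and $|Y|$ tags, $K=|Y|^{|V|}$. Daumé's count of hints is exponential in $|V|$. He suggests a linear count when the constraint decomposes and the learner tolerates per-word noise. Theorem 1 gives $|V|^{1/r}$ for whole-sentence error, with neither assumption.

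### 3.3 Lower Bounds

The ambiguity dimension is the right parameter for each individual problem.

**Proposition 2.** *Let $\epsilon\le1/8$. No problem of ambiguity dimension $k\ge2$ is learnable to error $\epsilon$ from at most $(k-1)/(16\epsilon)$ labels, whatever the number of hints.*

Since $K$ plays no role in supervised learning, one might expect to remove it from Theorem 1 as well. This is impossible.

**Theorem 2.** *For all integers $c,k\ge1$ and $n\ge2$ there is a problem with ambiguity dimension at most $k$, DS dimension at most $33ck$, and*
$$\ln\ln K\le C\,c^5\ln(cn),$$
*which for every $\epsilon\le1/4$ is not learnable to error $\epsilon$ from at most $ck/\epsilon$ labels and $n$ hints.*

Together, the two theorems identify the quantity that governs the exchange between labels and hints.

**Corollary 1.** *Let $1\le k\le d$, $\epsilon\le1/8$ and $n\ge C(d/\epsilon)^4$. Consider all problems with ambiguity dimension at most $k$, DS dimension at most $d$ and at most $K$ outputs. Let $m^*$ be the least number of labels that, with $n$ hints, suffices to learn each of them to error $\epsilon$. Then*
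$$\frac{\min\{d,\ kR^{1/5}\}}{C\epsilon}\ \le\ m^*\ \le\ \frac{C\min\{d,\ kR^{2}\}}{\epsilon},\qquad\text{where } R=1+\frac{\ln\ln K}{\ln n}.$$

In this range, when $d/k\to\infty$, we thus have $m^*=O(k/\epsilon)$ **if and only if** $n\ge(\log K)^{\Omega(1)}$.

## 4 Discussion

We have determined how far one-sided hints can reduce the need for labels, and how the required number of hints grows with the output space. Theorem 2 reflects a cost of keeping the corpora separate. In its basic hard instance, one sentence annotated for *both* tasks would reveal the target.

Several ingredients come from earlier work. Reducing the output space through lists is due to Brukhim et al. (2022). Leave-one-out prediction is due to Haussler, Littlestone and Warmuth (1994). The chain rule is used in a similar spirit by Haussler, Kearns and Schapire (1994) and by Raghavendra and Tan (2012). Lemma 2 adapts the disambiguation argument of Alon et al. (2021).

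The lower bound uses one generator for each possible labeled set, much as in the secret sharing scheme of Ito et al. (1987). Cosets also underlie the classes that Brukhim et al. obtain from Januszkiewicz and Świątkowski (2003). The new steps are the repeated shortening of lists from separate corpora and the group that shows this to be necessary.

Our guarantees concern sample size and say nothing about running time. They hold in the worst case over $\mathcal D$, so distributional assumptions such as those of Wang et al. (2020) can permit fewer labels. We have not treated two-sided hints. The exact exponent of $R$ in Corollary 1 remains open.

## A Proofs

We use two known results.

**Fact 1** (Pabbaraju, 2026, Theorem 1 and the resulting one-inclusion orientation). If $W\subseteq\mathcal Y_2^t$ has DS dimension at most $k$, then there are maps $\phi_i:\mathcal Y_2^{t-1}\to\mathcal Y_2$ such that each $w\in W$ has $\phi_i(w_{-i})\ne w_i$ for at most $k$ indices $i$.

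**Fact 2** (Natarajan, 1989). Suppose a set of vectors has at most $N$ coordinates, takes at most $Q$ values in each, and has no projection containing a product of $d+1$ two-element sets. Then it has at most $(NQ^2)^d$ elements.

Such a product is a pseudo-cube, so Fact 2 applies to classes of DS dimension at most $d$.

Entropy $H$ and mutual information $I$ are measured in nats. If $\mathrm{KL}(P\|P')\le\iota$ and an event has probabilities $p$ and $p'$ under $P$ and $P'$, then data processing gives the standard bounds
$$p\ln\frac{p}{e\,p'}\le\iota,\qquad(\sqrt p-\sqrt{p'})^2\le\iota.\tag{1}$$

### A.1 Two lemmas

Fix a pool of instances $x_1,\dots,x_N$ with $N\ge2$, and write $h(i)$ for $h(x_i)$.

**Lemma 1.** *Let $u\in\mathcal C_1$ and $h\in\mathcal C_2$ be compatible on $E\subseteq[N]$, and let $i_1,\dots,i_t$ be exchangeable distinct indices. There is a rule that sees only these indices, the values of $u$ on them, the set $E\cap\{i_1,\dots,i_{t-1}\}$ and the values of $h$ on that set, and whose guess $\hat y$ satisfies*
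$$\Pr[i_t\in E,\ \hat y\ne h(i_t)]\le k/t.$$

*Proof.* Put $J=(E\cap\{i_1,\dots,i_{t-1}\})\cup\{i_t\}$. The restrictions of $\mathcal C_2$ to $J$ that are compatible with $u$ on $J$ have DS dimension at most $k$. Guess using the maps of Fact 1, fixed in advance for each $J$ and $u|_J$.

Condition on the unordered set $\{i_1,\dots,i_t\}$. All choices of $i_t$ that lie in $E$ give the same $J$, and $h$ is compatible with $u$ on this $J$. At most $k$ of these choices cause a mistake. ∎

**Lemma 2.** *Given lists $L(i)\subseteq\mathcal Y_2$ of size at most $Q$, where $Q\ge1$, there is a family $\mathcal F$ of labelings of the pool with*
$$\ln|\mathcal F|\le d\log_2(NQ^2)\,\ln(1+NQ)$$
*such that every $h\in\mathcal C_2$ agrees with some $F\in\mathcal F$ at all $i$ with $h(i)\in L(i)$.*

*Proof.* A *configuration* is a set of indices together with two distinct outputs from $L(i)$ for each of its indices $i$. For $V\subseteq\mathcal C_2$, let $\Phi(V)$ count the configurations on which $V$ realizes every combination of these outputs. Such configurations have at most $d$ indices, so $1\le\Phi(V)\le(NQ^2)^d$ for nonempty $V$.

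Write $V_{i,y}=\{h\in V:h(i)=y\}$. For distinct $y,y'\in L(i)$,
$$\Phi(V)\ge\Phi(V_{i,y})+\Phi(V_{i,y'}).$$
Indeed, a configuration counted on the right omits $i$ and is counted on the left. If it is counted twice on the right, its extension by $(i,\{y,y'\})$ is also counted on the left.

Given $h$, start with $V=\mathcal C_2$ and scan the indices in order. At $i$, set $F(i)$ to the $y\in L(i)$ maximizing $\Phi(V_{i,y})$, with fixed conventions for ties and empty lists. If $h(i)\in L(i)$ and $h(i)\ne F(i)$, record $(i,h(i))$, reset $F(i)=h(i)$, and replace $V$ by $V_{i,h(i)}$.

Each record at least halves $\Phi(V)$, and $h$ stays in $V$. Hence there are at most $d\log_2(NQ^2)$ records. Each has at most $NQ$ possible values, and together they determine $F$. ∎

### A.2 Proof of Theorem 1

**Parameters.** Put
$$\xi=\frac{\epsilon}{12r},\qquad s=\lfloor k/\xi\rfloor,\qquad\rho=2(\ln K)^{1/r}\ge2.$$
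For a large absolute constant $C_0$, let $n_0$ be the least multiple of $2s+1$ that is at least
$$\frac{4d\rho}{\xi}+\frac{C_0r^4d}{\epsilon}\ln^2\frac{2rd}{\epsilon}.$$
Since $k\le d$, the rounding at most doubles this quantity.

Each of the $r+1$ batches has $n_0$ hints and $2s$ labels, which gives the stated sample sizes. Including the test point, the number of instances is $N=(r+1)(n_0+2s)+1$. It satisfies $e/\xi\le N\le4rn_0$.

**Reduction to a prior.** Given a test point, the learner sorts all $N$ instances in a fixed order of $\mathcal X$, breaking ties at random. Conditionally on this pool, its indices are assigned uniformly at random to the hint slots, label slots and test slot. Almost surely $f_1$ and $f_2$ are compatible on the whole pool.

Consider the finite game in which an adversary chooses such a pair, restricted to the pool. The learner then sees the random assignment and the annotations, and guesses $f_2(i_*)$ at the test index $i_*$. By the minimax theorem, it suffices to achieve error $\epsilon$ against each known prior on pairs. Fix such a prior.

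Let $D_j$ denote the indices and annotations in the first $j$ batches. We repeatedly use the following symmetry.

> **(S)** Given $D_j$ and $(f_1,f_2)$, the unused indices are assigned uniformly at random to the remaining slots.

**Shortening the lists.** Define $q_0=\ln K$ and $q_{j+1}=q_j/\rho+98r^2\ln N$. We claim that for $0\le j\le r$ there are lists $L_j(i)$, determined by $D_j$, with
$$|L_j(i)|\le e^{q_j},\qquad\Pr[f_2(i_*)\notin L_j(i_*)]\le2j\xi.\tag{2}$$
Only the lists at unused indices matter. For $j=0$, take $L_0(i)=\mathcal Y_2$. Now assume (2) for some $j<r$.

*Step 1: the listed part of the target has small entropy.* For each unused $i$, let $g(i)=f_2(i)$ if $f_2(i)\in L_j(i)$, and let $g(i)=\star$ otherwise. By (2) and (S), the expected fraction of stars is at most $\epsilon$.

By subadditivity and concavity of entropy, the set of stars has entropy at most $N\epsilon\ln(e/\epsilon)$ given $D_j$. Once this set is also given, Fact 2 leaves at most $(Ne^{2q_j})^d$ possibilities for $g$. Therefore
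$$H(g\mid D_j)\le H_j:=N\epsilon\ln(e/\epsilon)+d\ln N+2dq_j.$$
Our parameters satisfy $2N\epsilon/(\xi n_0)\le96r^2$ and $4d/(\xi n_0)\le1/\rho$. Hence
$$\ln\frac e\xi+\frac{2H_j}{\xi n_0}\le q_{j+1}.\tag{3}$$

*Step 2: the missing hints carry little information.* Divide the hints of batch $j+1$ into groups of size $2s+1$. By the chain rule, some group has mutual information at most $(2s+1)H_j/n_0$ with $g$, given $D_j$ and the earlier groups. Call this conditioning data $W$.

Let $\mathbf i=(i_1,\dots,i_{2s+1})$ consist of the indices in the label slots of this batch, followed by $i_*$. Let $Z$ be the values of $f_1$ on $\mathbf i$, which the learner does not see. By (S), we may substitute these slots for the chosen group, so
$$I(g;Z\mid W,\mathbf i)\le I(g;\mathbf i,Z\mid W)\le(2s+1)H_j/n_0.$$
Put $Y_t=g(i_t)$. A second use of the chain rule gives some $t\in\{s+1,\dots,2s+1\}$ with
$$I(Y_t;Z\mid V)\le2H_j/n_0,\qquad\text{where }V=(W,\mathbf i,Y_{<t}).\tag{4}$$
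The choices of the group and of $t$ depend on the prior but not on the observed data.

*Step 3: the new lists.* Define
$$L_{j+1}(i)=\{y\in\mathcal Y_2:\ \Pr[g(i)=y\mid W,i_{<t},Y_{<t}]\ge e^{-q_{j+1}}\}.$$
These lists have size at most $e^{q_{j+1}}$ and are determined by $D_{j+1}$. Given the conditioning data, the indices $i_t,\dots,i_{2s+1}$ are independent of $g$. Thus every output $y\notin L_{j+1}(i_t)$ has $\Pr[Y_t=y\mid V]<e^{-q_{j+1}}$.

Apply Lemma 1 with $u=f_1$, $h=f_2$ and $E=\{i:g(i)\ne\star\}$. It gives a function $\hat Y$ of $(V,Z)$ with
$$\Pr[Y_t\notin\{\star,\hat Y\}]\le k/t\le\xi.$$

Let $p$ be the probability that $Y_t=\hat Y$ and $\hat Y\notin L_{j+1}(i_t)$. Under the law that makes $Y_t$ and $Z$ independent given $V$, this event has probability at most $e^{-q_{j+1}}$. By (1) and (4),
$$p\,(\ln p+q_{j+1}-1)\le2H_j/n_0.$$
Together with (3), this forces $p\le\xi$.

If $f_2(i_t)\notin L_{j+1}(i_t)$, then $Y_t=\star$, or $Y_t\notin\{\star,\hat Y\}$, or the event just considered occurs. The total probability is at most $2j\xi+2\xi$. The new lists do not depend on the contents of the slots holding $i_t$ and $i_*$, so (S) gives the same bound at $i_*$. This proves (2).

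**Prediction.** The recursion gives
$$q_r\le\rho^{-r}\ln K+196r^2\ln N\le200r^2\ln N.$$
Apply Lemma 2 to $L_r$, and let $F$ be the labeling it assigns to $f_2$. Then
$$\Pr[F(i_*)\ne f_2(i_*)]\le2r\xi=\epsilon/6,\qquad H(F\mid D_r)=O(dr^4\ln^2N).$$
Since $N\le4rn_0$, this entropy is at most $n_0\epsilon/6$ when $C_0$ is large enough.

Apply the chain rule to the individual hints of the last batch, and then apply (S). This gives data $W$, consisting of $D_r$ and an initial segment of those hints, with
$$I(F;f_1(i_*)\mid W,i_*)\le\epsilon/6.$$
The learner draws $f_1'$ from the posterior of $f_1$ given $W$. Given $(W,i_*)$, the value $f_1'(i_*)$ has the same law as $f_1(i_*)$ and is independent of $F$.

By correctness, $F(i_*)$ is incompatible with $f_1(i_*)$ with probability at most $\epsilon/6$. By the second inequality in (1), it is incompatible with $f_1'(i_*)$ with probability at most $(2\sqrt{\epsilon/6})^2=2\epsilon/3$. Hence $f_2(i_*)$ is incompatible with $f_1'(i_*)$ with probability at most $5\epsilon/6$.

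Finally, apply Lemma 1 to the last $2s$ labels and the test index. Take $u=f_1'$, $h=f_2$, and $E$ the set where these two are compatible. The indices are exchangeable given $(W,f_1',f_2)$, and the learner has every input the rule requires. Its total error is at most
$$\frac{5\epsilon}{6}+\frac{k}{2s+1}\le\frac{5\epsilon}6+\xi<\epsilon.\qquad∎$$

### A.3 Proof of Theorem 2

We build a problem of ambiguity dimension at most one and then take $k$ copies.

**The group.** Let $\ell=32c$. The instance space has $\ell^2$ *blocks*, each of $n$ points. A *letter* is a set of at most $\ell$ points, possibly empty, with at most one point in each block. The number $P$ of letters satisfies $\ell^2\le P\le(\ell^2n+1)^\ell$. Number the ordered pairs of letters by a bijection $\nu$ onto $\{1,\dots,P^2\}$.

There are at most $\ell^4$ sets $e$ consisting of one or two blocks. Give them distinct primes $p_e>P^2$. These can be found among the first $2P^2$ primes, so we may take $p_e\le4P^4$. Choose $\zeta_e$ of degree $p_e$ over $\mathbb F_2$, and let $\mathbb F$ be the field generated by all the $\zeta_e$.

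For letters $S$ and $T$, set $\theta(S,T)=0$ if $S=T$, and otherwise
$$\theta(S,T)=\prod_{e:\ S\cap T\text{ has no point in a block of }e}\zeta_e^{\nu(S,T)}.$$
Consider the associative $\mathbb F$-algebra whose basis consists of the identity $1$ and symbols $[S,T]$, with
$$[S,T]\,[S',T']=\theta(T,S')\,[S,T'].$$
We call $S$ and $T$ the *first* and *last* letters of $[S,T]$. Each $\sigma_S=1+[S,S]$ satisfies $\sigma_S^2=1$. Let $G$ be the finite group generated by these elements, and put
$$A_x=\langle\sigma_S:x\notin S\rangle,\qquad B_x=\langle\sigma_S:x\in S\rangle.$$
Every element of $G$ has constant term 1. All letters occurring in an element of $A_x$ omit $x$, and all letters occurring in an element of $B_x$ contain $x$. In particular, $A_x\cap B_x=\{1\}$.

**The problem.** Outputs are cosets, and two outputs are compatible when they intersect. The classes are
$$\mathcal C_1=\{x\mapsto gA_x:g\in G\},\qquad\mathcal C_2=\{x\mapsto gB_x:g\in G\}.$$
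No letter contains $\ell+1$ points. The subgroups $B_x$ at any $\ell+1$ distinct points therefore intersect trivially, and the labels at those points determine $g$. So the DS dimension is at most $\ell+1$.

**The ambiguity dimension is at most one.** Fix $x_1\ne x_2$. After a left translation, we may assume that $f_1(x)=A_x$. The hypothesis indexed by $g$ is compatible at both points exactly when
$$g=a_1b_1=a_2b_2\qquad\text{with }a_i\in A_{x_i},\ b_i\in B_{x_i}.$$
These factorizations are unique, and the label at $x_i$ can be identified with $a_i$. We must show that the resulting pairs $(a_1,a_2)$ contain no pseudo-cube.

Say that a letter has type 1, 2 or 12 if its intersection with $\{x_1,x_2\}$ is $\{x_1\}$, $\{x_2\}$ or $\{x_1,x_2\}$, respectively. Let $\tau_1,\tau_2,\tau_{12}$ be the projections onto the symbols whose first letter has the given type. Put
$$v=\tau_2(a_1),\qquad u=\tau_1(a_2),\qquad z=1+\tau_{12}(g).$$
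Right multiplication preserves first letters. Applying the projections to $g=b_1+(a_1-1)b_1=b_2+(a_2-1)b_2$ therefore gives
$$\tau_1(b_1)=ub_2,\qquad\tau_2(b_2)=vb_1,\qquad\tau_{12}(b_1)=\tau_{12}(b_2)=z-1.$$
Consequently,
$$b_1=z+ub_2,\qquad b_2=z+vb_1.\tag{5}$$

*We claim that $u=0$ or $v=0$.* Let $e$ be the set of blocks containing $x_1$ or $x_2$, and let $\mathbb F'$ be the field generated by the $\zeta_{e'}$ with $e'\ne e$. The degree of $\mathbb F'$ is coprime to $p_e$, so $1,\zeta_e,\dots,\zeta_e^{P^2}$ are linearly independent over $\mathbb F'$. If two letters share $x_1$ or share $x_2$, their value of $\theta$ lies in $\mathbb F'$. Thus $b_1$ and $b_2$ have coefficients in $\mathbb F'$.

Consider the identity $\tau_2(b_2)=v+v(b_1-1)$. The last letters of $v$ omit $x_1$, while those of $v(b_1-1)$ contain it. The two summands have disjoint supports, so each has coefficients in $\mathbb F'$. Also, the last letters of $v$ occur in $b_2$, so they have type 2.

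Next write $v(b_1-1)=v(z-1)+v\tau_1(b_1)$. The first term has coefficients in $\mathbb F'$, because letters of types 2 and 12 share $x_2$. Hence so does $v\tau_1(b_1)$. Its coefficient at $[S,T']$ is
$$\sum_{T\text{ of type }2}\ \sum_{S'\text{ of type }1}v_{S,T}\,\theta(T,S')\,(b_1)_{S',T'}.$$
Here the only point of $S'$ in the block of $x_1$ is $x_1$, which $T$ omits. The only point of $T$ in the block of $x_2$ is $x_2$, which $S'$ omits. So $\theta(T,S')$ is a nonzero $\mathbb F'$-multiple of $\zeta_e^{\nu(T,S')}$.

These exponents are positive and distinct. The sum can therefore lie in $\mathbb F'$ only if every product $v_{S,T}(b_1)_{S',T'}$ vanishes. This holds for all $S$ and $T'$, so $v=0$ or $\tau_1(b_1)=0$. In the latter case $ub_2=0$, and so $u=0$. The claim follows.

If $u=0$, then (5) gives $b_2=(1+v)b_1$, and hence
$$a_2=a_1\,(1+\tau_2(a_1))^{-1}.\tag{6}$$
So whenever $\tau_2(a_1)\ne0$, the claim and (6) show that $a_1$ occurs in only one pair. That pair cannot belong to a pseudo-cube. By symmetry, neither can a pair with $\tau_1(a_2)\ne0$. The remaining pairs satisfy $a_1=a_2$ by (6), so no two of them differ in exactly one coordinate. Thus there is no pseudo-cube of dimension two, and by projection none of higher dimension.

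**Copies.** Take $k$ disjoint copies of the instance space, with the functions on each copy chosen independently. Add one extra point at which every function of either class outputs the set $G$. By projection and the pigeonhole principle, the ambiguity dimension is at most $k$ and the DS dimension is at most $k(\ell+1)\le33ck$.

The copies share their outputs, so $K\le\ell^2n|G|+1$. Since $\log_2|G|\le P^2(4P^4)^{\ell^4}$, we get
$$\ln\ln K=O(\ell^4\ln P)=O(c^5\ln(cn)).$$

**Hardness.** Spread mass $4\epsilon$ uniformly over the copies and put the rest on the extra point. In each copy independently, draw $g$ uniformly from $G$ and set $f_1(x)=gA_x$ and $f_2(x)=gB_x$. The constraint is correct.

Condition on the test point lying in a given copy. Let $S$ be the set of labeled points in that copy. The expected number of labels falling there is at most $4c=\ell/8$. We have three bounds:

- More than $\ell$ labels fall there with probability at most $1/8$.
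- Two of them share a block with probability at most $(\ell/8)^2/(2\ell^2)=1/128$.
- One of them coincides with a hinted point or the test point with probability at most $(\ell/8)(n+1)/(\ell^2n)\le1/128$.

So with probability above $3/4$, the set $S$ is a letter that avoids the hinted points and the test point. In that case $g\mapsto g\sigma_S$ preserves every observed label and hint, and it changes the label of the test point. As $g$ is uniform, the learner errs with conditional probability at least $1/2$.

Its average error is thus at least $4\epsilon\cdot\frac34\cdot\frac12>\epsilon$, and some fixed pair of targets gives at least this error. ∎

### A.4 Remaining proofs

*Proof (Proposition 1).* Choose strictly positive probability vectors $p,p'$ on $\mathcal Y_2=[K]$, concentrated near different outputs so that $\sum_yp_yp'_y$ is as small as desired. For small $\tau>0$,
$$J(y,y')=p_yp'_{y'}+\tau\,(1-K\,\mathbf 1[y=y'])$$
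is a distribution with marginals $p$ and $p'$.

Let $\mathcal X=[K]^2\cup\{1,2,\dots\}$. For a small $\mu>0$, give $(y,y')$ mass $(1-\mu)J(y,y')$ and give the integer $i$ mass $\mu2^{-i}$. Let $\mathcal C_2=\{h_j:j\ge0\}$, where $h_j(y,y')=y$, and $h_j(i)$ equals 1 for $i\le j$ and 2 otherwise. Set $f_1(y,y')=\{y\}$, $f_1(i)=\{1,2\}$ and $\mathcal C_1=\{f_1\}$, and let $\chi$ test membership. Finally, set $h^0(y,y')=y'$ and $h^0(i)=1$.

This class of thresholds is learnable under random noise by empirical risk minimization, and $\chi$ is correct for every $h_j$. The inequalities of weak usefulness hold with a positive margin at $\mu=0$, and hence for all $j$ when $\mu$ is small. Taking $\tau<0$ gives the positively correlated version instead. The predictor $h^0$ satisfies $\chi$ with probability at most $\sum_yp_yp'_y+K^2|\tau|+\mu$, which can be made arbitrarily small.

For $\epsilon<\mu/2$, choose $j\ge1$ with $\epsilon<\mu2^{-j}\le2\epsilon$. The targets $h_{j-1}$ and $h_j$ differ only at the point $j$. A sample of at most $1/(4\epsilon)$ labels misses this point with probability at least $1/2$. So for one of the two targets, the error exceeds $\epsilon$ with probability at least $1/4$. ∎

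*Proof (Proposition 2).* Take $f_1$, points $x_1,\dots,x_k$ and a pseudo-cube as in Definition 2. Spread mass $8\epsilon$ uniformly over $x_2,\dots,x_k$ and put the rest on $x_1$. Choose the labeling uniformly from the pseudo-cube. The constraint is always correct, and the hints do not depend on this choice.

Each of $x_2,\dots,x_k$ is missed by the labeled sample with probability at least $1/2$. Given all the other coordinates, its label is uniform over at least two values. The average error is therefore at least $2\epsilon$. ∎

*Proof (Corollary 1).* By Fact 1, $\lfloor d/\epsilon\rfloor$ labels suffice without hints. Put $r=\lceil2R\rceil\le3R$. If $r^2>d$, this already gives the upper bound. Otherwise, since $(\ln K)^{1/r}\le\sqrt n$, Theorem 1 uses $O(kR^2/\epsilon)$ labels and $O(d^2\sqrt n/\epsilon+(d/\epsilon)^4)$ hints. The latter is at most $n$ when $C$ is large.

For the lower bound, put $c=\lfloor c_0\min\{d/k,R^{1/5}\}\rfloor$ for a small absolute constant $c_0\le1/33$. If $c\ge1$, then $R\ge2$, so $\ln\ln K\ge(R/2)\ln n$. As $c\le n$, the problem of Theorem 2 has at most $K$ outputs when $c_0$ is small, and its DS dimension is at most $d$. Hence $m^*>ck/\epsilon$.

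If $c=0$, we need only $m^*=\Omega(k/\epsilon)$. Take $\chi\equiv1$ and all binary functions on $k$ points, with one extra point where they all agree. The proof of Proposition 2 applies, with the extra point in the role of $x_1$. ∎
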